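\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Optimal detection and identification of localized geometry\\ in scale-free random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a geometric community of $k=o(n)$ vertices in a power-law inhomogeneous random graph on $n$ vertices. Bet, Michielan and Stegehuis showed that a weighted triangle test detects the community with vanishing risk. For polynomially large $k$, they also identified its vertices of weight much larger than $(n\log n/k)^{1/\tau}$. We give optimal results for both tasks, for every $k\to\infty$. The minimax detection risk is $e^{-(\lambda+o(1))k}$, where $\lambda>0$ is the exponential rate of the probability that the community is a forest. A test based on disjoint short cycles attains this exponent, and the weighted triangle test does not. The community vertices of weight at least $t_n$ can be identified with vanishing risk if and only if $t_n\to\infty$, and the threshold for identifying them without any error is of order $\log k$. Neither our test nor our identification method uses the vertex weights or the model parameters.
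\end{abstract}

\section{Introduction}
A group of vertices in a network can stand out through the arrangement of its edges even when its degrees are ordinary. This happens, for instance, when the members of the group connect according to their similarity, so that they close many short cycles. Such a group is hard to see in a network with heavy-tailed degrees, because the hubs create many short cycles of their own.

Bet, Michielan and Stegehuis~\cite{BMS} proposed a model for this situation. The background is an inhomogeneous random graph (IRG)~\cite{CL} on $n$ vertices, with power-law weights of exponent $\tau\in(2,3)$. The community is a geometric inhomogeneous random graph (GIRG)~\cite{BKL} on $k=o(n)$ of these vertices. Assuming that the weights are known, they proved that a weighted triangle count detects the community whenever $k\to\infty$. Their argument bounds the probability of missing it by $O(1/k)$. They also identified, with vanishing risk, the community vertices of weight at least $t_n$, provided that
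\begin{equation}\label{eq:old}
(n\log n/k)^{1/\tau}\ll t_n\ll k^{1/(\tau-1)}.
\end{equation}
This range is empty unless $k\gg(n\log n)^{(\tau-1)/(2\tau-1)}$. No lower bounds are given in~\cite{BMS}. This leaves open how reliably the community can be detected, and which of its vertices can be found.

We answer these questions as follows.
\begin{itemize}
\item We determine the exact error exponent of detection. Up to a factor $e^{o(k)}$, the minimax risk equals the probability that the community contains no cycle. It is attained in almost linear time by a test that does not use the weights. The weighted triangle test has a strictly smaller exponent.
\item We replace~\eqref{eq:old} by the condition $t_n\to\infty$, and we prove that this condition is necessary. The community may grow arbitrarily slowly. Our estimator takes only the graph as input and, with high probability, has no false positives.
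\item The same estimator makes no error at all above weight $C\log k$, and no estimator achieves this above weight $c\log k$. It also finds a positive fraction of the whole community, as the simulations in~\cite{BMS} suggested might be possible.
\item We deduce a consistent estimator of $k$ for every $k\to\infty$.
\end{itemize}

\subsection{Related literature}
The closest work is~\cite{BMS}, whose Theorems 3.1, 3.2 and 3.3 we strengthen. Tests for a small community of increased density were developed in~\cite{AV,VA} for Erd\H os--R\'enyi graphs and in~\cite{BCHV} for inhomogeneous graphs. A non-geometric set hidden in a geometric graph is the subject of~\cite{BBCH,DBO}. Recent papers plant a geometric graph in an Erd\H os--R\'enyi graph and study detection~\cite{BLY,SOH} or recovery~\cite{PMM}. There the degrees are homogeneous, and the detection results concern growing dimension. Bernard and Lachi\`eze-Rey~\cite{BL} treat two communities in a scale-free spatial graph whose positions are observed. These results do not cover the present model.

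The idea that triangles on low-degree vertices are the ones that reveal geometry comes from~\cite{MLS}, and its vertex-by-vertex use from~\cite{BMS}. Subgraph counts with degree cut-offs appear in~\cite{MS}, and short cycles are a classical test for the sparse block model~\cite{MNS}. Our statistics count \emph{disjoint} subgraphs, whose upper tails we bound as Erd\H os and Tetali did~\cite{ET}. The detection lower bound uses a second moment computation for planted forests; see~\cite{MST,Glock} for related computations in Erd\H os--R\'enyi graphs. The existence of the exponent follows the block argument for free energies~\cite{Ruelle}; see~\cite{HW} for lower large deviations of geometric functionals. The identification lower bound is a version of Assouad's method~\cite{Yu}.

\subsection{Structure of the paper}
Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results, which are discussed in Section~\ref{sec:disc}. The proofs for detection are in Section~\ref{sec:detect} and those for identification in Section~\ref{sec:identify}. The appendices collect elementary estimates.

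\paragraph{Notation.}
Limits are taken as $n\to\infty$. Inequalities are asserted for large $n$, after all auxiliary constants have been fixed. The positive constants $c,C$ depend only on the model parameters $d,\gamma,\tau,w_0$. We write $\eps(\delta)$ for a quantity that does not depend on $n$ and tends to $0$ as $\delta\to0$. The values of $c$, $C$ and $\eps(\delta)$ may change between occurrences. The degree of $a$ in $G$ is $\deg(a)$, and $G[U]$ is the subgraph induced by $U$.

\section{Model}\label{sec:model}
We observe a simple graph $G=(V,E)$ with $V=[n]$. Fix $\tau\in(2,3)$ and $w_0>0$, and put $\mu=w_0(\tau-1)/(\tau-2)$. Each vertex $i$ has a deterministic weight $w_i\ge w_0$. For $U\subseteq V$ let
\[
w(U)=\sum_{i\in U}w_i,\qquad U^x=\{i\in U:w_i\ge x\}.
\]
A sequence of sets $U$ of sizes $u\to\infty$ is \emph{regular} if
\begin{equation}\label{eq:reg}
|U^x|=(1+o(1))\,u\,(x/w_0)^{1-\tau}\qquad\text{and}\qquad w(U)=(1+o(1))\mu u,
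\end{equation}
where the first relation holds uniformly in $w_0\le x\le u^{1/(\tau-1)}/\log u$. The first relation is the power-law assumption of~\cite{BMS}. The second is used there as Lemma 5.1(i). We include it in the definition because the first does not restrict the few largest weights.

\paragraph{Null model.}
Under $H_0$ the edges are independent, and $ij$ is present with probability
\[
p_{ij}=\min\Big(\frac{w_iw_j}{\mu n},1\Big).
\]
We denote this law by $P_0$.

\begin{assumption}
The vertex set $V$ is regular.
\end{assumption}

\paragraph{Alternative model.}
Under $H_1$ there is an unknown community $S\subset V$ of size $k$. Its vertices have independent uniform positions $x_i$ in the torus $[0,1]^d$, whose sup-norm distance is written $\|\cdot\|$. Fix $\gamma\in(1,\infty]$ and put
\[
q=\frac1{1+2^d(1+(\gamma-1)^{-1})}\le\frac13,\qquad
g(s,z)=q\min\Big(\frac{s}{\mu k\|z\|^d},1\Big)^{\gamma}.
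\]
For $\gamma=\infty$ this means $g(s,z)=q\ind{\mu k\|z\|^d\le s}$. Given the positions, the edges are independent, and $ij$ is present with probability
\begin{equation}\label{eq:alt}
\begin{cases}
p_{ij}&\text{if }i,j\notin S,\\
q\,p_{ij}&\text{if exactly one of $i,j$ is in }S,\\
g(w_iw_j,x_i-x_j)&\text{if }i,j\in S.
\end{cases}
\end{equation}
We denote this law by $P_S$ and its expectation by $E_S$.

\begin{assumption}\label{ass:S}
The community $S$ is regular, $k\to\infty$ and $k=o(n)$.
\end{assumption}

A sequence of communities satisfying Assumption~\ref{ass:S} is called \emph{admissible}. Throughout, $k=k(n)$ is the size of some admissible sequence. By~\eqref{eq:reg}, the empirical weight distributions of $V$ and $S$ converge together with their means, so they are uniformly integrable. Hence
\begin{equation}\label{eq:ui}
\max_{i\in V}w_i=o(n),\qquad \max_{i\in S}w_i=o(k),\qquad
\max_{D\subseteq S,\ |D|\le\delta k}w(D)\le\eps(\delta)k.
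\end{equation}

\paragraph{Sources of randomness.}
We construct $G$ from the positions and from independent uniform variables $\xi_{ij}\in[0,1]$. The edge $ij$ is present when $\xi_{ij}$ is at most its connection probability. The positions are never observed. Our lower bounds allow the statistician to know $k$, the weights and all parameters.

\paragraph{Correction factor.}
The factor $q$ was introduced in~\cite{BMS} to make the expected degrees agree under the two hypotheses. Rule~\eqref{eq:alt} is the one used in the degree computation in~\cite[Appendix A]{BMS}. Read literally, equation (2.3) of that paper also puts the factor $q$ on pairs outside $S$, in which case counting edges already solves the detection problem. Theorem~\ref{thm:detect}(ii) is specific to~\eqref{eq:alt}. All our other results hold under both readings, with the same proofs.

\section{Main results}\label{sec:results}
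A test $\psi$ maps graphs to $\{0,1\}$, where $1$ means that $H_0$ is rejected. Its risk against the community $S$ is
\[
R_S(\psi)=P_0(\psi=1)+P_S(\psi=0).
\]

\subsection{Detection}
Let $Z(S)=P_S(G[S]\text{ is a forest})$. Proposition~\ref{prop:lambda} shows that the limit
\begin{equation}\label{eq:lambda}
\lambda=-\lim_{n\to\infty}\frac1k\log Z(S)
\end{equation}
exists, depends only on $d,\gamma,\tau,w_0$, and satisfies $0<\lambda\le\mu/2$.

Call a cycle \emph{$h$-small} if the degrees in $G$ of its vertices sum to at most $h$. Select vertex-disjoint $h$-small cycles greedily, in any fixed order, until no more can be added. Let $K_h(G)$ be the number of selected cycles. For an integer $f$, the \emph{cycle packing test} is
\[
\psi_K(G)=\ind{K_h(G)\ge f}.
\]
The weighted triangle test of~\cite{BMS} instead rejects when $W(G)\ge f$, where
\[
W(G)=\sum_{a,b,b'\in V}\frac{\ind{a,b,b'\text{ form a triangle}}}{w_aw_bw_{b'}}.
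\]

\begin{thm}\label{thm:detect}
The minimax detection risk is $e^{-(\lambda+o(1))k}$, in the following sense.
\begin{enumerate}[(i)]
\item Let $f,h\to\infty$ with $h=o(\log f)$ and $hf=o(k)$. For every admissible $S$,
\[
P_0(\psi_K=1)\le e^{-(1-o(1))f\log f},\qquad P_S(\psi_K=0)\le e^{-(\lambda-o(1))k}.
\]
In particular, $R_S(\psi_K)\le e^{-(\lambda-o(1))k}$ if also $f\log f\gg k$.
\item For every sequence of tests $\psi$ there is an admissible $S$ of size $k$ with $R_S(\psi)\ge e^{-(\lambda+o(1))k}$.
\item There is a constant $\lambda'<\lambda$ such that $P_S(W(G)<f)\ge e^{-(\lambda'+o(1))k}$ for every admissible $S$ and every $f\to\infty$.
\end{enumerate}
\end{thm}

As in~\cite{BMS}, choosing the threshold requires a lower bound $k_0\le k$ with $k_0\to\infty$. One can take $f=\lceil k_0/\sqrt{\log k_0}\rceil$ and $h=(\log k_0)^{1/4}$. The bound on the type II error then holds however small $k_0/k$ is, and the total risk is optimal once $k_0\gg k/\sqrt{\log k}$.

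\subsection{Identification}
Following~\cite{BMS}, we measure an estimator $\hat S$ on the vertices of weight at least $t=t_n$ by the risk
\[
R_{S,t}(\hat S)=\frac{E_S|\hat S^t\,\triangle\,S^t|}{2|S^t|},\qquad S^t\neq\emptyset.
\]
Convergence of this risk to $0$ is called exact recovery in~\cite{BMS}. We also consider the stronger requirement that $\hat S^t=S^t$ with probability tending to one.

For a non-isolated vertex $a$, put $r_a=(n/\deg(a))^{1/8}$. Take the subgraph induced by those neighbours of $a$ that have degree at most $r_a$, and let $\nu(a)$ be the size of a greedy maximal matching in it. Thus $\nu(a)$ counts triangles that meet only at $a$. Our estimator is
\begin{equation}\label{eq:est}
\hat S=\Big\{a\in V:\ \deg(a)\ge1,\ \ \nu(a)\ge2+\frac{\deg(a)}{r_a}\Big\}.
\end{equation}

\begin{thm}\label{thm:identify}
For every admissible $S$, the estimator~\eqref{eq:est} satisfies $E_S|\hat S\setminus S|\to0$ and, uniformly over all $t$ with $S^t\ne\emptyset$,
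\begin{equation}\label{eq:risk}
R_{S,t}(\hat S)\le Ce^{-ct}+\frac{o(1)}{|S^t|}.
\end{equation}
In particular:
\begin{enumerate}[(i)]
\item $R_{S,t}(\hat S)\to0$ whenever $t\to\infty$;
\item $P_S(\hat S^t=S^t)\to1$ whenever $t\ge C\log k$;
\item $E_S|\hat S\cap S|\ge ck$.
\end{enumerate}
\end{thm}

The condition in (i) cannot be weakened, and \eqref{eq:risk} and (ii) are optimal up to the constants.

\begin{thm}\label{thm:converse}
Let $\tilde S$ be any sequence of estimators and let $w_0\le t\le\log k$. There is an admissible $S$ of size $k$ with $R_{S,t}(\tilde S)\ge e^{-Ct}/4$. If $t\le c\log k$, there is an admissible $S$ of size $k$ with $P_S(\tilde S^t=S^t)\to0$.
\end{thm}

\subsection{Estimating the community size}
Suppose here that the weights are known. We use the order statistic estimator of~\cite{BMS} with a growing rank. Let $m=\lfloor|\hat S|^{1/2}\rfloor$, let $X_{(m)}$ be the $m$-th largest weight in $\hat S$, and put $\hat k=m(X_{(m)}/w_0)^{\tau-1}$, with $\hat k=0$ if $m=0$.

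\begin{cor}
For every admissible $S$, $\hat k/k\to1$ in probability.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:identify}, $S^{C\log k}\subseteq\hat S\subseteq S$ with probability tending to one. On this event~\eqref{eq:reg} gives $k^{1/3}\le m\le k^{1/2}<|S^{C\log k}|$, so $X_{(m)}$ is the $m$-th largest weight in $S$. For fixed $\delta\in(0,1)$ put $x_\pm=w_0((1\pm\delta)k/m)^{1/(\tau-1)}$. By~\eqref{eq:reg}, $|S^{x_+}|<m<|S^{x_-}|$. Hence $x_-\le X_{(m)}<x_+$, which gives $|\hat k/k-1|\le\delta$.
\end{proof}

\section{Discussion}\label{sec:disc}
\paragraph{Computational complexity.}
By induction on $h$, fewer than $2^h$ paths with degree sum at most $h$ start at a given vertex. Since $h=o(\log n)$, the test runs in time $O(|E|)+n^{1+o(1)}$. Computing $\nu(a)$ requires scanning at most $\deg(a)$ adjacency lists of length at most $n^{1/8}$, so $\hat S$ is found in time $O(n+n^{1/8}|E|)$. Under both hypotheses $|E|$ has mean $O(n)$.

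\paragraph{The role of forests.}
The background contains order $n$ copies of every small tree, so a community made of small trees is well hidden. Conversely, geometry forces a community with few short cycles to be close to a forest. A triangle test loses in the exponent because it also misses communities that have many $4$-cycles but no triangle.

\paragraph{Open problems.}
We do not have a closed form for $\lambda$. The constants in Theorems~\ref{thm:identify} and~\ref{thm:converse} do not match, so the sharp constant in the threshold of order $\log k$ remains open. So does the exact limiting risk for bounded $t$.

\section{Detection: proofs}\label{sec:detect}
We begin with two lemmas which show that small modifications of the community have a small exponential cost. We use repeatedly that $S$ has at most $e^{\eps(\delta)k}$ subsets of size at most $\delta k$.

\begin{lemma}\label{lem:isolate}
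\begin{enumerate}[(i)]
\item Let $\Gamma$ be constructed like $G[S]$, but with weights $u_i\le2w_i$. Fix $D\subseteq S$ with $|D|\le\delta k$. Given all $x_i,\xi_{ij}$ with $i,j\in S\setminus D$, all vertices of $D$ are isolated in $\Gamma$ with probability at least $e^{-\eps(\delta)k}$.
\item The probability that $G[S]$ becomes a forest after deleting some set of at most $\delta k$ vertices is at most $e^{\eps(\delta)k}Z(S)$.
\item $Z(S)\ge e^{-(\mu/2+o(1))k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le y\le q$ we have $1-y\ge e^{-y/(1-q)}$. Apply Jensen's inequality to the positions in $D$ and use Lemma~\ref{lem:marginal}(i). For any $D\subseteq S$, the conditional probability that $D$ is isolated is then at least
\begin{equation}\label{eq:jensen}
\exp\Big(-\sum_{\{i,j\}\subseteq S,\ \{i,j\}\cap D\neq\emptyset}\frac{u_iu_j}{\mu k}\Big).
\end{equation}
Together with~\eqref{eq:ui} this gives (i). Taking $D=S$ and $u=w$ gives (iii). By (i), $P_S(G[S\setminus D]\text{ is a forest})\le e^{\eps(\delta)k}Z(S)$ whenever $|D|\le\delta k$. A union bound over $D$ gives (ii).
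\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Lambda$ be a random graph on $S$ in which the presence of $ij$ is determined by $(x_i,x_j,\xi_{ij})$. Suppose that its expected number of edges is at most $\eta k$, where $e\eta\le\delta$. With probability at least $1-(e\eta/\delta)^{\delta k}$, some set of at most $2\delta k$ vertices covers all edges of $\Lambda$.
\end{lemma}

\begin{proof}
Vertex-disjoint edges are independent. Hence a matching of size $m=\lceil\delta k\rceil$ exists with probability at most $(\eta k)^m/m!\le(e\eta/\delta)^{\delta k}$. If there is none, take the vertices of a maximal matching.
\end{proof}

We will discretize the weights twice, in the following way. Given $\delta$, define $L$ by $(L/w_0)^{1-\tau}=\delta/2$. Vertices of weight at least $L$ are \emph{heavy} and the others are \emph{light}. Thus $|S^L|\le\delta k$. Split $[w_0,L)$ into $J$ half-open intervals, called \emph{classes}, whose endpoints have ratio $1+\eta$. We can make $\eta$ as small as we like by increasing $J$.

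\begin{prop}\label{prop:lambda}
The limit~\eqref{eq:lambda} exists, depends only on $d,\gamma,\tau,w_0$, and lies in $(0,\mu/2]$.
\end{prop}

\begin{proof}
Let $S$ and $S'$ be admissible sequences of sizes $k$ and $m$, possibly for different weight sequences. Existence and uniqueness of the limit follow once we show that
\begin{equation}\label{eq:compare}
\liminf k^{-1}\log Z(S)\ge\limsup m^{-1}\log Z(S').
\end{equation}
Fix a small $\delta$ and classes with $(1+\eta)^2\le1/(1-\delta)$. Let $\pi_j>0$ be the limiting fraction of vertices in class $j$, so that $\sum_j\pi_j=1-\delta/2$. Fix one member $S'$ of the second sequence, late enough that its class sizes satisfy $|m_j-\pi_jm|\le\delta\pi_jm/2$. We keep $S'$ fixed while $k\to\infty$.

Divide the torus into $N=\lfloor((1-\delta)k/m)^{1/d}\rfloor^d$ equal cubes. By~\eqref{eq:reg} there is a set $U\subseteq S$ consisting of exactly $Nm_j$ vertices of each class $j$, and $|U|\ge(1-3\delta)k$. The probability that every cube receives exactly $m_j$ of them, for every $j$, is
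\[
\prod_{j=1}^J\frac{(Nm_j)!}{(m_j!)^NN^{Nm_j}}
\ge\prod_{j=1}^J\Big(\frac{(m_j/e)^{m_j}}{m_j!}\Big)^N\ge(e\sqrt m)^{-JN}.
\]
Condition on such an assignment of $U$ to the cubes. Rescale one cube to the unit torus, which gives independent uniform positions $y_i$. Identify its vertices from $U$ with the light vertices of $S'$, class by class. Products of weights exceed those in $S'$ by a factor of at most $(1+\eta)^2$, while
\[
k\|x_i-x_j\|^d\ge(k/N)\|y_i-y_j\|^d\ge(1+\eta)^2m\|y_i-y_j\|^d.
\]
So the part of $G[U]$ in this cube can be coupled to be a subgraph of the community graph of $S'$. The cubes are conditionally independent, and $N\le k/m$. Therefore $G[U]$ has no cycle within any cube with probability at least $z^k$, where
\[
z=\big(Z(S')(e\sqrt m)^{-J}\big)^{1/m}.
\]
For large $m$, Lemma~\ref{lem:isolate}(iii) gives $z\ge e^{-\mu}$.

By Lemma~\ref{lem:marginal}(ii), the expected number of edges of $G[U]$ between different cubes is at most $k\chi_L(m^{1/d})$. For large $m$, Lemma~\ref{lem:cover} shows that $2\delta k$ vertices cover these edges, except with probability $e^{-2\mu k}$. Deleting this cover and $S\setminus U$, we obtain from Lemma~\ref{lem:isolate}(ii) that
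\[
e^{\eps(\delta)k}Z(S)\ge z^k-e^{-2\mu k}\ge z^k/2.
\]
Let $k\to\infty$, then $m\to\infty$, then $\delta\to0$. This proves~\eqref{eq:compare}.

Lemma~\ref{lem:isolate}(iii) gives $\lambda\le\mu/2$. The torus contains at least $ck$ disjoint cells, as defined in Appendix~\ref{app:aux}. Given the positions, three vertices in one cell form a triangle with probability $q^3$, independently over cells. Lemma~\ref{lem:cells} with $\theta=q^3$ gives $Z(S)\le e^{-ck}$, so $\lambda>0$.
\end{proof}

\subsection{Cycle packings under the null hypothesis}

\begin{prop}\label{prop:null}
If $hf\le n/4$, then $P_0(K_h(G)\ge f)\le e^{Chf}/f!$.
\end{prop}

\begin{proof}
Fix $f$ disjoint cycles in the complete graph on $V$, each of length at most $h$, and let $U$ be their vertex set. They are all present with probability at most $\prod_{i\in U}w_i^2/(\mu n)$. Let $Y_i$ count the neighbours of $i$ outside $U$. If the cycles are present and $h$-small, then $\sum_{i\in U}(Y_i+2)\le hf$. By Lemma~\ref{lem:degree}(i), this last event is independent of $G[U]$, and for $s\ge1$ its probability is at most $e^{shf}\prod_{i\in U}e^{-2s-cw_i}$.

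Since $w^2e^{-cw}$ is bounded, there is a constant $s$ for which
\[
\beta:=\sum_{i\in V}\frac{w_i^2e^{-2s-cw_i}}{\mu n}\le\frac12.
\]
Summing over unordered families of cycles gives
\[
P_0(K_h(G)\ge f)\le\frac{e^{shf}}{f!}\Big(\sum_{\ell\ge3}\beta^\ell\Big)^f\le\frac{e^{shf}}{f!}.\qedhere
\]
\end{proof}

\subsection{Cycle packings under the alternative hypothesis}
The next result cuts the community into small pieces. Its failure probability is much smaller than $Z(S)$, so we can use it on the rare events that determine the risk.

\begin{prop}\label{prop:fragment}
For every $\delta>0$ there is $M$ such that the following holds with $P_S$-probability at least $1-4e^{-\mu k}$. There is a set $D\subseteq S$ with $|D|\le\delta k$ such that every component $T$ of $G[S\setminus D]$ satisfies $\sum_{i\in T}\deg(i)\le M$.
\end{prop}

\begin{proof}
We describe four events, each of which fails with probability at most $e^{-\mu k}$.

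\emph{Small sets have small neighbourhoods.} Fix $B\subseteq S$ with $|B|\le4\alpha k$. Given the positions in $B$, the events that $i$ has a neighbour in $B$ are independent over $i\in S\setminus B$. By Lemma~\ref{lem:marginal}(i) and~\eqref{eq:ui}, their probabilities sum to at most $w(B)w(S)/(\mu k)\le\eps(\alpha)k$. For small $\alpha$, at least $\delta k/4$ of them therefore occur with probability at most $(4e\,\eps(\alpha)/\delta)^{\delta k/4}$. Fix $\alpha\le\delta/8$ so small that this is at most $2^{-k}e^{-\mu k}$. The first event is that every such $B$ has at most $\delta k/4$ neighbours in $S\setminus B$.

\emph{Edges between cubes have a small cover.} Fix $L$ with $|S^L|\le\alpha k$. For $\rho\ge1$, divide the torus into $\lfloor k^{1/d}/\rho\rfloor^d$ equal cubes. The second event is that $2\alpha k$ vertices cover all edges of $G[S\setminus S^L]$ between different cubes. By Lemmas~\ref{lem:marginal}(ii) and~\ref{lem:cover}, it has the required probability for a large constant $\rho$.

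\emph{Few vertices lie in crowded cubes.} Call a cube crowded if it holds more than $M_0$ vertices. There are at most $k/M_0$ crowded cubes, with total volume at most $2\rho^d/M_0$. Take a union bound over sets of cubes and sets of vertices. At least $\alpha k$ vertices lie in crowded cubes with probability at most $4^k(2\rho^d/M_0)^{\alpha k}$, which is at most $e^{-\mu k}$ for a large constant $M_0$. The third event is that fewer do.

\emph{Few edges leave $S$.} The number of edges between $S$ and $V\setminus S$ is a sum of independent indicators with mean at most $2\mu k$. It exceeds $5\mu k$ with probability at most $e^{2(e-1)\mu k-5\mu k}\le e^{-\mu k}$. The fourth event is that it does not.

Suppose that all four events hold. Let $B$ consist of $S^L$, the cover, and the vertices in crowded cubes. Then $|B|\le4\alpha k\le\delta k/2$, and the components of $G[S\setminus B]$ have at most $M_0$ vertices. Let $D$ consist of $B$, its neighbours in $S$, and the vertices of $S$ with more than $20\mu/\delta$ neighbours outside $S$. Then $|D|\le\delta k$, and each vertex of $S\setminus D$ has degree at most $M_0+20\mu/\delta$ in $G$. Take $M=M_0(M_0+20\mu/\delta)$.
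\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}(i)]
The first bound follows from Proposition~\ref{prop:null} and $h=o(\log f)$. For the second, fix $\delta$ and suppose that the event of Proposition~\ref{prop:fragment} holds. Since $h\to\infty$, every cycle of $G[S\setminus D]$ is $h$-small. If $K_h(G)<f$, the selected cycles contain at most $hf\le\delta k$ vertices, and by maximality they meet every $h$-small cycle. So $G[S]$ becomes a forest after deleting at most $2\delta k$ vertices. Lemma~\ref{lem:isolate}(ii) gives
\[
P_S(\psi_K=0)\le e^{\eps(\delta)k}Z(S)+4e^{-\mu k}.
\]
As $\delta$ is arbitrary and $\lambda<\mu$, the claim follows from Proposition~\ref{prop:lambda}.
\end{proof}

\subsection{A lower bound for all tests}

\begin{proof}[Proof of Theorem~\ref{thm:detect}(ii)]
Fix an admissible $S$ and a small $\delta$. Take classes with $\eta\le\delta$ small enough for Step 1, and put $M=\lceil1/\delta\rceil$. Let $\phi$ be uniform among the injections $S\to V$ that fix each heavy vertex and map each light vertex into its own class. We show that some $\phi(S)$ is hard to detect.

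\medskip\noindent\textbf{Step 1: forests with small components.}
Construct $\Gamma^-\subseteq G[S]\subseteq\Gamma^+$ from the same variables, by rounding the light weights down and up to the endpoints of their classes. Let $\mathcal H$ be the set of forests on $S$ in which all components have at most $M$ vertices and all heavy vertices are isolated. Put $a(H)=P_S(\Gamma^-=\Gamma^+=H)$. The graph with weights $w_{\phi(i)}$ also lies between $\Gamma^-$ and $\Gamma^+$. Hence, for every $\phi$,
\begin{equation}\label{eq:sandwich}
P_{\phi(S)}\big(G[\phi(S)]=\phi(H)\big)\ge a(H).
\end{equation}
We claim that
\begin{equation}\label{eq:mass}
\sum_{H\in\mathcal H}a(H)\ge e^{-\eps(\delta)k}Z(S).
\end{equation}

By Lemma~\ref{lem:marginal}(i), $\Gamma^+\setminus\Gamma^-$ has at most $2\eta\mu k$ edges in expectation. For small $\eta$, Lemma~\ref{lem:cover} shows that $2\delta k$ vertices cover them, except with probability $e^{-\mu k}\le Z(S)/2$. Moreover, any forest on $S$ splits into components of size at most $M$ after at most $k/M$ vertex deletions. To see this, root its trees, delete a deepest vertex whose subtree has more than $M$ vertices, set that subtree aside, and repeat.

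So with probability at least $Z(S)/2$ there is a set $D\supseteq S^L$ with $|D|\le4\delta k$ such that $\Gamma^-$ and $\Gamma^+$ induce the same forest on $S\setminus D$, with components of size at most $M$. Some fixed $D$ has this property with probability at least $e^{-\eps(\delta)k}Z(S)$. Isolating $D$ in $\Gamma^+$ by Lemma~\ref{lem:isolate}(i) proves~\eqref{eq:mass}.

\medskip\noindent\textbf{Step 2: pairs of hubs.}
Let $\Sigma$ be the set of pairs $ij$ that meet $S^L$ and have $p_{ij}>1/2$. By~\eqref{eq:ui}, a pair containing a light vertex has $p_{ij}\le1/2$. So every pair outside $\Sigma$ that meets $\phi(S)$ has $p_{ij}\le1/2$. Also,
\[
|\Sigma|\le2w(S^L)w(V)/(\mu n)\le\eps(\delta)k.
\]
If $ij\in\Sigma$, then $w_iw_j\ge\mu k$, so $g(w_iw_j,\cdot)$ is identically $q$. Thus, under $P_0$ and under every $P_{\phi(S)}$, each pair in $\Sigma$ is present with probability at least $q/2$, independently of all other pairs. The test $\psi'(G)=\psi(G\cup\Sigma)$ therefore satisfies
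\begin{equation}\label{eq:hubs}
R_{\phi(S)}(\psi)\ge(q/2)^{|\Sigma|}R_{\phi(S)}(\psi')\ge e^{-\eps(\delta)k}R_{\phi(S)}(\psi').
\end{equation}
Since $\psi'$ ignores $\Sigma$, we restrict all laws to the pairs outside $\Sigma$ from now on.

\medskip\noindent\textbf{Step 3: second moment.}
Fix $H\in\mathcal H$ with $a(H)>0$. Let $Q_\phi$ be $P_{\phi(S)}$ conditioned on $G[\phi(S)]=\phi(H)$, and let $Q^H$ be its average over $\phi$. Under $Q_\phi$ the edges are independent. Their probabilities $r_{ij}$ equal $1$ on $\phi(H)$, are at most $p_{ij}$ elsewhere, and equal $p_{ij}$ if $ij$ does not meet $\phi(S)$. Let $\phi'$ be an independent copy of $\phi$, with probabilities $r'_{ij}$. Then
\[
E_0\Big[\frac{dQ_\phi}{dP_0}\frac{dQ_{\phi'}}{dP_0}\Big]
=\prod_{ij}\Big(1+\frac{(r_{ij}-p_{ij})(r'_{ij}-p_{ij})}{p_{ij}(1-p_{ij})}\Big),
\]
where the product runs over the pairs outside $\Sigma$ that meet both $\phi(S)$ and $\phi'(S)$. A common edge of $\phi(H)$ and $\phi'(H)$ contributes $1/p_{ij}\le\mu n/w_0^2$. Every other factor lies in $[0,e^{2p_{ij}}]$.

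Let $X$ be the number of light vertices in $\phi(S)\cap\phi'(S)$, and let $Y$ be the number of common edges. Over the pairs in the product,
\[
\sum p_{ij}\le\frac{w(\phi(S))\,w(\phi'(S))+w(\phi(S)\cap\phi'(S))\,w(V)}{\mu n}\le\eps(\delta)k+2LX.
\]
Consequently,
\begin{equation}\label{eq:second}
E_0\Big[\Big(\frac{dQ^H}{dP_0}\Big)^2\Big]\le e^{\eps(\delta)k}\,
\mathbb E_{\phi,\phi'}\big[e^{4LX}(\mu n/w_0^2)^Y\big].
\end{equation}

Fix $\phi'$ and root the components of $H$. Reveal $\phi$ on the light vertices, one component at a time, with parents before children. Each new image is uniform on a set of at least $\kappa n$ vertices, where $\kappa>0$ depends only on the classes. Charge vertex $i$ a factor $e^{4L}$ if $\phi(i)\in\phi'(S)$. Charge it a further factor $\mu n/w_0^2$ if the edge to its parent is mapped into $\phi'(H)$. The product of all charges is the variable in~\eqref{eq:second}.

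The degrees of $\phi'(H)$ are at most $M$. Hence each charge has conditional mean at most
\[
A=e^{4L}\big(1+M\mu/(\kappa w_0^2)\big).
\]
Within a component, all charges equal $1$ until the first vertex is mapped into $\phi'(S)$. At each step this has conditional probability at most $k/(\kappa n)$. That first vertex is charged only $e^{4L}\le A$, because it has no parent mapped into $\phi'(S)$. So, given the earlier components, the product of the charges in one component has mean at most $1+MA^Mk/(\kappa n)$. There are at most $k$ components, so the expectation in~\eqref{eq:second} is at most $e^{O(k^2/n)}=e^{o(k)}$, uniformly in $H$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
Q^H(\psi'=1)^2\le e^{\eps(\delta)k}P_0(\psi'=1).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
If $Q^H(\psi'=1)>1/2$ for some $H$, then~\eqref{eq:cs} gives $P_0(\psi'=1)\ge e^{-\eps(\delta)k}$. Otherwise,~\eqref{eq:sandwich} and~\eqref{eq:mass} give
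\[
\mathbb E_\phi P_{\phi(S)}(\psi'=0)\ge\sum_{H}a(H)\,Q^H(\psi'=0)\ge e^{-\eps(\delta)k}Z(S).
\]
In both cases,~\eqref{eq:hubs} yields a $\phi$ with $R_{\phi(S)}(\psi)\ge e^{-(\lambda+\eps(\delta))k}$, for all $n\ge n_0(\delta)$. Now let $\delta=\delta_n\to0$ so slowly that $n\ge n_0(\delta_n)$ and $L\le\log k$. The map $\phi$ changes only weights below $\log k$, and only by a factor $1+o(1)$. So the sets $\phi(S)$ satisfy~\eqref{eq:reg} and form an admissible sequence.
\end{proof}

\subsection{A lower bound for weighted triangles}

\begin{proof}[Proof of Theorem~\ref{thm:detect}(iii)]
Since $\tau>2$, at least $k/2$ vertices of $S$ have weight below $2w_0$. Let $m=\lceil\beta k\rceil$, where $0<\beta\le1/32$. There are at least $(ck^4)^m/m!$ families of $m$ disjoint $4$-cycles on these vertices. For such a family, with vertex set $D$, consider the event that its cycles are components of $G[S]$ and that $G[S\setminus D]$ is a forest. Different families give disjoint events.

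To bound the probability of one event, require that in each cycle three vertices lie within distance $\frac12(w_0^2/(\mu k))^{1/d}$ of a designated fourth. This has probability $(w_0^2/(\mu k))^{3m}$. Each quadruple then spans exactly its prescribed cycle with probability $q^4(1-q)^2$, whatever the positions are. Under this conditioning the quadruples remain independent, and each single position remains uniform. So the argument for~\eqref{eq:jensen} applies to the other pairs meeting $D$. Given the variables of $S\setminus D$, these pairs are all absent with probability at least $e^{-w(D)w(S)/(\mu k)}\ge e^{-Cm}$. Finally, $G[S\setminus D]$ is a forest with probability at least $Z(S)$.

The union of the events thus has probability at least $(c_0k/m)^mZ(S)$, with $c_0>0$ independent of $\beta$. For $\beta=\min(c_0/3,1/32)$ this is at least $e^{\beta k}Z(S)$. On this union, $G[S]$ has no triangle and at most $k$ edges. Treating separately the triangles with at most one vertex and with two vertices in $S$, we get
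\[
E_S\big[W(G)\mid G[S]\big]\le\Big(\frac{w(V)}{\mu n}\Big)^3+\frac{6k\,w(V)}{(\mu n)^2}=1+o(1).
\]
By Markov's inequality, $W(G)<f$ with conditional probability $1-o(1)$. Take $\lambda'=\lambda-\beta$.
\end{proof}

\section{Localized triangle packings: proofs of Theorems~\ref{thm:identify} and~\ref{thm:converse}}\label{sec:identify}

\subsection{Vertices outside the community}

\begin{prop}\label{prop:out}
$E_S|\hat S\setminus S|\to0$.
\end{prop}

\begin{proof}
Fix $a\notin S$. Let $\mathcal A(m,r)$ be the event that the neighbours of $a$ of degree at most $r$ contain a matching with $m$ edges. We claim that, for $r\ge1$ and $2m+1\le n/4$,
\begin{equation}\label{eq:fan}
P_S(\mathcal A(m,r))\le\frac1{m!}\Big(\frac{Cw_a^2r^2}{n}\Big)^m.
\end{equation}
Fix $m$ disjoint pairs in $V\setminus\{a\}$, and let $U$ consist of their vertices and $a$. The $3m$ edges of the corresponding triangles are independent, because the pairs are disjoint and edges at $a$ do not involve positions. The variables $Y_b\le\deg(b)$ of Lemma~\ref{lem:degree}(i) are independent of these edges and of each other. Taking $s=1/r$ in that lemma gives $P_S(Y_b\le r)\le e^{1-cw_b/r}\le Cr/w_b$. So each pair $bb'$ contributes a factor of at most
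\[
\frac{w_a^2w_bw_{b'}}{(\mu n)^2}\,P_S(bb'\in E)\,\frac{Cr^2}{w_bw_{b'}}\le\frac{Cw_a^2r^2}{n^2}P_S(bb'\in E).
\]
By Lemma~\ref{lem:marginal}(i) and~\eqref{eq:reg}, $\sum_{bb'}P_S(bb'\in E)\le Cn$. A union bound proves~\eqref{eq:fan}.

Suppose that $w_a\le n^{1/16}$. If $a\in\hat S$, then $\mathcal A(2,n^{1/8})$ occurs, and this has probability at most $Cn^{-5/4}$. The sum over these vertices tends to $0$.

Now suppose that $w_a>n^{1/16}$. By Lemma~\ref{lem:degree}(i) with $U=\{a\}$ and $s=1$, there is a constant $c_1>0$ with $P_S(\deg(a)\le c_1w_a)\le e^{-c_1w_a}$. Put
\[
r=(n/(c_1w_a))^{1/8},\qquad m=\lceil2+c_1w_a/r\rceil.
\]
By~\eqref{eq:ui}, $r\to\infty$ and $m=o(n)$, uniformly in $a$. If $a\in\hat S$ and $\deg(a)>c_1w_a$, then $r_a\le r$, and so $\mathcal A(m,r)$ occurs. By~\eqref{eq:fan} and $m!\ge(m/e)^m$, its probability is at most
\[
\Big(\frac{Cw_ar^3}{n}\Big)^m\le\Big(C\Big(\frac{w_a}n\Big)^{5/8}\Big)^m\le C\Big(\frac{w_a}n\Big)^{5/4}.
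\]
The last step uses $m\ge2$ and $w_a=o(n)$. The sum over these vertices is therefore at most
\[
ne^{-c_1n^{1/16}}+C\Big(\frac{\max_iw_i}{n}\Big)^{1/4}\frac{w(V)}n\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Vertices in the community}

\begin{prop}\label{prop:in}
For all $a\in S$, $P_S(a\notin\hat S)\le Ce^{-cw_a}+Cw_a/n$.
\end{prop}

\begin{proof}
Write $w=w_a$, and let $B=\{b\in S\setminus\{a\}:w_b<2w_0\}$, so that $|B|\ge k/2$. Condition on $x_a$. By~\eqref{eq:ui}, the set $\{x:\|x-x_a\|^d\le ww_0/(\mu k)\}$ is a cube of side $o(1)$. It contains $\lfloor2(w/w_0)^{1/d}\rfloor^d\ge w/w_0$ disjoint cells. In each of these cells that holds at least three vertices of $B$, select the two with the smallest labels. Given the positions, each selected pair forms a triangle with $a$ with probability $q^3$, independently over cells. Let $X$ count these triangles. Lemma~\ref{lem:cells} with $\theta=(1-e^{-1})q^3$ gives $E_S[e^{-X}]\le e^{-8\kappa w}$ for a constant $\kappa>0$. Hence
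\[
P_S(X\le4\kappa w)\le e^{-4\kappa w}.
\]

Put $r=(n/(7w))^{1/8}$, which tends to infinity uniformly in $a$. Let $X'$ count the neighbours of $a$ in $B$ whose degree exceeds $r$. Lemma~\ref{lem:degree}(ii) gives $P_S(\deg(a)>7w)\le e^{-w}$ and $E_S[X']\le Cwe^{-r}$. Therefore
\[
P_S(X'>\kappa w)\le Ce^{-r}\le Cr^{-8}\le Cw/n.
\]

Suppose that $X>4\kappa w$, $X'\le\kappa w$ and $\deg(a)\le7w$. Then $r_a\ge r$, and the graph defining $\nu(a)$ has a matching of size at least $3\kappa w$. Any maximal matching is at least half as large. For $w\ge2/\kappa$ we obtain
\[
\nu(a)\ge\tfrac32\kappa w\ge2+7w/r\ge2+\deg(a)/r_a,
\]
so $a\in\hat S$. For $w<2/\kappa$ the proposition holds after increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
Propositions~\ref{prop:out} and~\ref{prop:in}, together with $w(S)/n\to0$, give
\[
E_S|\hat S^t\,\triangle\,S^t|\le Ce^{-ct}|S^t|+o(1)
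\]
uniformly in $t$. This is~\eqref{eq:risk}, and (i) follows. If $t$ is at least a large multiple of $\log k$, the right-hand side tends to $0$, which gives (ii). For (iii), take a constant $t\ge w_0$ with $Ce^{-ct}\le1/2$ and use~\eqref{eq:reg}.
\end{proof}

\subsection{A lower bound for all estimators}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix an admissible $S$ and let $A=S^t\setminus S^{2t}$. By~\eqref{eq:reg} and $\tau>2$, we have $|A|\ge|S^t|/2\ge\sqrt k$. Split $[t,2t)$ into $J$ intervals whose endpoints have ratio $2^{1/J}$. For fixed $J$, each interval contains the weights of order $nt^{1-\tau}$ vertices of $V$, whereas $|S^t|=o(nt^{1-\tau})$. Letting $J\to\infty$ slowly, we can give the vertices $a\in A$ distinct partners $a'\notin S$, with $w_{a'}\in[t,2t)$ and $w_{a'}/w_a\to1$ uniformly. Let $A'$ be the set of partners.

For $\sigma\in\{0,1\}^A$, form $S_\sigma$ from $S$ by replacing $a$ with $a'$ whenever $\sigma_a=1$. Every sequence of such sets is admissible, and $|S_\sigma^t|=|S^t|$. Give independent uniform positions to all vertices of $S\cup A'$. Construct graphs $G_\sigma$ with laws $P_{S_\sigma}$ from these positions and from common variables $\xi_{ij}$. Let $G^*$ consist of the pairs that are edges in some, but not all, of the $G_\sigma$.

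Given the positions, pairs belong to $G^*$ independently, with probabilities
\[
\theta_{ij}\le\max\big(p_{ij},\ g(w_iw_j,x_i-x_j)\ind{i,j\in S\cup A'}\big).
\]
We also have $\theta_{ij}\le1-q/2$. This is clear if $p_{ij}\le1/2$. If $p_{ij}>1/2$, then $w_iw_j\ge\mu k$, and all three probabilities in~\eqref{eq:alt} are at least $q/2$. It follows that $1-\theta_{ij}\ge e^{-2\theta_{ij}/q}$.

Call $a\in A$ \emph{silent} if both $a$ and $a'$ are isolated in $G^*$. By Jensen's inequality and Lemma~\ref{lem:marginal}(i),
\begin{equation}\label{eq:silent}
\mathbb P\big(a\text{ is silent}\mid(x_i)_{i\ne a,a'}\big)
\ge\exp\Big(-\frac{8t}q\Big(\frac{w(V)}{\mu n}+\frac{w(S\cup A')}{\mu k}\Big)\Big)\ge e^{-Ct}.
\end{equation}
Let $N$ be the number of silent vertices. Take $\sigma$ uniform and independent of $(x,\xi)$, and condition on $(x,\xi)$ and on the bits of the non-silent vertices. This determines $G_\sigma$, and hence $\tilde S$, while the $N$ remaining bits are still independent and uniform. For a silent $a$, each of $a$ and $a'$ is then misclassified with probability $1/2$. Thus
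\begin{equation}\label{eq:assouad}
\mathbb E|\tilde S^t\,\triangle\,S_\sigma^t|\ge\mathbb E[N]\ge|A|e^{-Ct},\qquad
\mathbb P(\tilde S^t=S_\sigma^t)\le\mathbb E[2^{-N}].
\end{equation}
Choosing the worst $\sigma$ for each $n$ proves the first assertion.

For the second, take $c$ so small that the bound in~\eqref{eq:silent} is at least $k^{-1/8}$ for $t\le c\log k$. Choose $A_0\subseteq A$ of size $\lceil k^{1/4}\rceil$, and let $U$ consist of $A_0$ and its partners. The expected number of edges of $G^*[U]$ is $O(t^2k^{-1/2})=o(1)$. Given the positions outside $U$, the events that $G^*$ has no edge from $\{a,a'\}$ to $V\setminus U$ are independent over $a\in A_0$. By~\eqref{eq:silent}, each has probability at least $k^{-1/8}$. Hence $N\to\infty$ in probability. The second assertion now follows from~\eqref{eq:assouad}, again by choosing the worst $\sigma$.
\end{proof}

\appendix
\section{Connection probabilities and degrees}

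\begin{lemma}\label{lem:marginal}
\begin{enumerate}[(i)]
\item For $0\le s\le s'$,
\[
\int_{[0,1]^d}\big(g(s',z)-g(s,z)\big)\,dz\le(1-q)\frac{s'-s}{\mu k}.
\]
In particular, $P_S(ij\in E\mid x_j)\le(1-q)w_iw_j/(\mu k)$ for distinct $i,j\in S$.
\item Divide the torus into a grid of equal cubes of side at least $\rho k^{-1/d}$. Two vertices of $S$ of weight at most $L$ are adjacent and lie in different cubes with probability at most $\chi_L(\rho)/k$, where $\chi_L(\rho)\to0$ as $\rho\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For uniform $z$, the variable $v=(2\|z\|)^d$ is uniform on $[0,1]$. The integrand in (i) is nonnegative, so we may extend the range of $v$ to $[0,\infty)$. By the definition of $q$,
\[
\int_0^\infty q\min\Big(\frac{2^ds}{\mu kv},1\Big)^\gamma dv
=q\Big(1+\frac1{\gamma-1}\Big)\frac{2^ds}{\mu k}=(1-q)\frac s{\mu k},
\]
which proves (i). Given $x_i-x_j=z$, the two vertices lie in different cubes with probability at most $d\|z\|k^{1/d}/\rho$. Substituting $y=k^{1/d}z$ gives (ii) with
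\[
\chi_L(\rho)=\int_{\mathbb R^d}\min\Big(\frac{L^2}{\mu\|y\|_\infty^d},1\Big)^\gamma\min\Big(\frac{d\|y\|_\infty}\rho,1\Big)\,dy.
\]
Since $\gamma>1$, this tends to $0$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:degree}
\begin{enumerate}[(i)]
\item Work under $P_S$, or under $P_0$ with $S=\emptyset$. Let $|U|\le n/4$, and for $i\in U$ let $Y_i$ count the neighbours of $i$ outside $U\cup S$. The $Y_i$ are independent of each other and of $G[U]$, and $\mathbb E[e^{-sY_i}]\le e^{-c\min(s,1)w_i}$ for $s>0$.
\item For distinct $a,b\in S$ and $y\ge0$,
\[
P_S(\deg(b)\ge y)\le e^{6w_b-y},\qquad
P_S(ab\in E,\ \deg(b)\ge y)\le\frac{w_aw_b}{\mu k}e^{6w_b+1-y}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $Y_i$ and $G[U]$ involve disjoint sets of pairs, and the $Y_i$ do not involve positions. By~\eqref{eq:ui}, each $Y_i$ is a sum of at least $n/2$ independent indicators with means at least $qw_iw_0/(\mu n)$. Since $1-e^{-s}\ge\min(s,1)/2$, part (i) follows.

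Given $x_b$, the edges at $b$ are independent. By Lemma~\ref{lem:marginal}(i) and~\eqref{eq:reg}, their probabilities sum to at most $3w_b$. So the number $Y$ of edges at $b$, with or without the pair $ab$, satisfies $E_S[e^Y\mid x_b]\le e^{3(e-1)w_b}\le e^{6w_b}$. Markov's inequality and Lemma~\ref{lem:marginal}(i) give (ii).
\end{proof}

\section{Auxiliary results}\label{app:aux}
A \emph{cell} is a cube of side $(w_0^2/(\mu k))^{1/d}$ in the torus. Two community vertices in the same cell have connection probability exactly $q$.

\begin{lemma}\label{lem:cells}
Fix $N$ disjoint cells, and place at least $k/2$ independent uniform points in the torus. Let $I_j$ indicate that cell $j$ receives at least three points. For $\theta\in[0,1]$,
\[
\mathbb E\prod_{j=1}^N(1-\theta I_j)\le e^{-c\theta N}.
\]
\end{lemma}

\begin{proof}
The numbers $B_j$ of points in the cells are negatively associated~\cite{DR}. In particular, $\mathbb E\prod_jf_j(B_j)\le\prod_j\mathbb Ef_j(B_j)$ for nonnegative nonincreasing functions $f_j$. Each $B_j$ is binomial, with at least $k/2$ trials and success probability $w_0^2/(\mu k)$. Hence $\mathbb P(B_j\ge3)\ge c$, and the expectation is at most $(1-c\theta)^N$.
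\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AV} E.~Arias-Castro and N.~Verzelen. Community detection in dense random networks. \emph{Ann. Statist.} 42, 2014.
\bibitem{BL} R.~Bernard and R.~Lachi\`eze-Rey. Distinguishability and community recovery in the weight-dependent random connection model. arXiv:2611.37625.
\bibitem{BBCH} G.~Bet, K.~Bogerd, R.~M. Castro and R.~van der Hofstad. Detecting a botnet in a network. \emph{Math. Stat. Learn.} 3, 2020.
\bibitem{BMS} G.~Bet, R.~Michielan and C.~Stegehuis. Localized geometry detection in scale-free random graphs. arXiv:2303.02965.
\bibitem{BCHV} K.~Bogerd, R.~M. Castro, R.~van der Hofstad and N.~Verzelen. Detecting a planted community in an inhomogeneous random graph. \emph{Bernoulli} 27, 2021.
\bibitem{BLY} J.~Bok, S.~Li and S.~H. Yu. Detection of local geometry in random graphs: information-theoretic and computational limits. arXiv:2603.24545.
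\bibitem{BKL} K.~Bringmann, R.~Keusch and J.~Lengler. Geometric inhomogeneous random graphs. \emph{Theoret. Comput. Sci.} 760, 2019.
\bibitem{CL} F.~Chung and L.~Lu. Connected components in random graphs with given expected degree sequences. \emph{Ann. Comb.} 6, 2002.
\bibitem{DBO} L.~Di Persio, G.~Bet and Y.~Outaleb. Local clustering tests and botnet localization in sparse random geometric networks. arXiv:2611.26487.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.
\bibitem{ET} P.~Erd\H os and P.~Tetali. Representations of integers as the sum of $k$ terms. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{Glock} S.~Glock. Note on induced paths in sparse random graphs. arXiv:2102.09289.
\bibitem{HW} C.~Hirsch and D.~Willhalm. Lower large deviations for geometric functionals in sparse, critical and dense regimes. arXiv:2304.12832.
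\bibitem{MST} L.~Massouli\'e, L.~Stephan and D.~Towsley. Planting trees in graphs, and finding them back. arXiv:1811.01800.
\bibitem{MLS} R.~Michielan, N.~Litvak and C.~Stegehuis. Detecting hyperbolic geometry in networks: why triangles are not enough. \emph{Phys. Rev. E} 106, 054303, 2022.
\bibitem{MS} R.~Michielan and C.~Stegehuis. Optimal network geometry detection for weak geometry. arXiv:2502.08407.
\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{PMM} S.~van der Poel, C.~Mao and B.~McKenna. Spectral recovery of a planted triangle-dense subgraph. arXiv:2606.17604.
\bibitem{Ruelle} D.~Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{SOH} A.~Silber, M.~Oren-Loberman and W.~Huleihel. Testing for a hidden geometry in random graphs. arXiv:2606.16715.
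\bibitem{VA} N.~Verzelen and E.~Arias-Castro. Community detection in sparse random networks. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{Yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
\end{thebibliography}

\end{document}
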